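# Weak-form instruments without a gap: SDE estimation under Gaussian measurement noise of unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak-form instrumental variables recover the drift of a stochastic differential equation (SDE) from one noisy trajectory, provided that the measurement errors in the instrument and target windows are uncorrelated. We ask what can be recovered when the error is a Gaussian process with completely unknown covariance, so that no gap between the windows is long enough. For an Ornstein–Uhlenbeck process the drift is lost, because signal and noise can be exchanged. We prove that this is essentially the only obstruction. For a stationary SDE with polynomial drift and constant nondegenerate diffusion, in any dimension, the drift is identified under every such noise if and only if the process does not split off an Ornstein–Uhlenbeck component. In the identified case we construct a $\sqrt T$-consistent, asymptotically normal estimator from one discretely sampled record, assuming that the noise covariance is integrable. It consists of two linear solves and uses products of weak-form integrals as instruments. The noise may be slower than the dynamics, as rough, and of larger amplitude. The results cover the double-well, Lorenz-63, Lorenz-96 and FitzHugh–Nagumo systems.

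## 1. Introduction

Weak-form methods estimate governing equations by integrating data against smooth test functions [1, 2]. Ruzayqat, Bortz and Dukić [3] recently extended them to SDEs. They showed that weak-form least squares is inconsistent, and restored consistency with instruments built on earlier, disjoint windows. The theory of their estimator, WAIVES, assumes independent Gaussian measurement errors. For correlated errors they recommend a gap between instrument and target that exceeds the correlation length of the noise and stays well below the memory of the system. Such a gap need not exist. In their own optical-trap analysis, they attribute a residual attenuation to slowly correlated detector noise.

Other treatments of noisy diffusions also distinguish signal from noise by time scale. The reconstruction method of [4] and the quasi-likelihood theory of [5] assume white noise. Lagged instruments have been used against white measurement noise in [6], and in [7] for dynamics with correlated forcing. The closest work is that of Lehle [8] and Scholz et al. [9]. They allow strong correlated Gaussian noise, but require an Ornstein–Uhlenbeck (OU) noise that is faster than the system.

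The static errors-in-variables model suggests a different route. Reiersøl [10] proved that a regression slope is identified under Gaussian errors unless the latent regressor is Gaussian. Geary [11] estimated it from higher cumulants, and the same device removes colored Gaussian noise from linear systems with non-Gaussian inputs [12]. An SDE is driven by Gaussian noise, however. Its higher cumulants come only from the unknown drift, and its nonlinear terms couple them to the unknown covariances.

In this work we prove an analogue of Reiersøl's theorem for diffusions (Theorem 1) and give an estimator that needs no model of the noise covariance (Theorem 2). To our knowledge, neither identification nor a convergence rate was previously known in this setting.

We give up the exogeneity of individual instruments and estimate the contamination together with the drift. The main difficulty is to prove that the enlarged regression has full rank. For this we borrow two ideas. The first is the estimation algebra of nonlinear filtering [13, 14]. The second is the generation of Lie brackets by rapidly varying inputs in control theory [15].

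## 2. The weak form under colored noise

### 2.1 Model

The state and the observations are

$$dX_t=f(X_t)\,dt+\sigma\,dW_t,\qquad Y_t=X_t+\eta_t,\qquad X_t\in\mathbb R^d. \tag{1}$$

We call $X$ *admissible* if $f$ is a polynomial, $a=\sigma\sigma^\top$ is constant and positive definite, and $X$ is stationary with all moments finite. We write $\pi$ for the stationary law and for its density, which is smooth and positive. The generator is $L=f\cdot\nabla+\frac12a:\nabla^2$, and $J_f$ is the Jacobian of $f$.

A *noise* is any centered Gaussian family $(\eta_t)$ independent of $X$. No continuity is required, so independent errors at the sampling times are included.

For a symmetric matrix $R$, let $G_R=\exp(\frac12R:\nabla^2)$, acting on polynomials. If $R$ is the covariance of $\eta_t$, then $G_{-R}$ is the debiasing operator of [3, 16].

### 2.2 Inconsistency of the gap rule

Let $X$ and $\eta$ be scalar OU processes with rates $\kappa\ne\mu$ and variances $v_\kappa,v_\mu$. Take a nonnegative target test function $\phi$ and a nonnegative instrument test function $\psi$ on an earlier window. The population value of the disjoint-window estimate of $\kappa$ is

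$$\frac{\kappa w_\kappa+\mu w_\mu}{w_\kappa+w_\mu},\qquad w_\lambda=v_\lambda\iint\psi(s)\phi(t)e^{-\lambda(t-s)}\,ds\,dt .$$

This is biased at every gap. If $\mu<\kappa$, widening the gap drives it to the rate of the noise. No other estimator can succeed here, since exchanging $X$ and $\eta$ leaves $Y$ unchanged.

## 3. Identification

**Definition 1.** An admissible process *splits* if there are affine coordinates $x=(x_1,x_2)$, with $\dim x_2\ge1$ and $\dim x_1\geq 0$, in which

$$f(x)=\big(F(x_1)+Kx_2,\;Bx_2\big)$$

for some matrices $K,B$, and $X_0^1$ is independent of $X_0^2$.

Let $V(f)$ be the largest subspace $V$ such that, for every $v\in V$, the vector $J_f(x)v$ is independent of $x$ and belongs to $V$.

**Theorem 1.** *Let $X$ be admissible.*

*(a) Suppose that $X$ does not split. If $X+\eta$ and $\bar X+\bar\eta$ have the same finite-dimensional laws, where $\bar X$ is admissible with drift $\bar f$ and $\eta,\bar\eta$ are noises, then $\bar f=f$.*

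*(b) If $X$ splits, the conclusion of (a) fails for some stationary noises with exponentially decaying covariances.*

*(c) Suppose that $X$ does not split. Then $a$ and the noise covariance are also determined, for every noise, if and only if $V(f)=\{0\}$.*

In particular, the drift of a scalar admissible SDE is identified under every noise exactly when it is not affine. In higher dimensions the condition is more delicate than the presence of a Gaussian coordinate, as Section 6 shows. All proofs are in Appendix A.

## 4. Instrumental variables from products of windows

### 4.1 Observable quantities

We now observe $Y$ at the times $t_i=i\Delta\in[0,T]$ and make the following assumption.

**(A)** The process $X$ is admissible and exponentially strongly mixing, and $\deg f\le n$ for a known $n\geq1$. The noise is stationary. Its covariance $C(t)=\operatorname{Cov}(\eta_t,\eta_0)$ is continuous for $t\ne0$, and $\|C(t)\|\le\varrho(|t|)$ for some bounded, nonincreasing, integrable $\varrho$.

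A jump of $C$ at zero represents a white component. Put $R=C(0)$.

A *window* is a smooth function $\psi:\mathbb R\to\mathbb R^d$ that vanishes outside $[-1,0]$. Given windows $\psi_1,\dots,\psi_r$ and $S\subset\{1,\dots,r\}$, define

$$Z_j(i)=\Delta\sum_l\psi_j(t_l-t_i)\cdot Y_{t_l},\qquad Z_S(i)=\prod_{j\in S}Z_j(i).$$

Fix $k\ge1$, and let $c_0,\dots,c_k$ be the forward-difference weights of order $k$, so that $\Delta^{-1}\sum_lc_l\varphi(l\Delta)=\varphi'(0)+O(\Delta^k)$. For a polynomial $g$, the response is

$$\mathsf b^g_S(i)=g(Y_{t_i})\,\Delta^{-1}\sum_{l=0}^kc_lZ_S(i-l).$$

The difference falls on the smooth windows, so it does not amplify the noise. We consider the regression

$$\mathsf b^g_S(i)=\sum_{I\subset S}P_I^g(Y_{t_i})\,Z_{S\setminus I}(i)+\varepsilon^g_S(i). \tag{2}$$

Its unknowns are polynomials $P_I^g$ of degree at most $q-|I|$, where $q=n+1$ and $P^g_I=0$ for $|I|>q$.

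The term $I=\emptyset$ alone gives an ordinary instrumented weak form. The other terms absorb the contamination. For example, let $d=1$, $g(y)=y$ and $\tilde f=G_{-R}f$. Then

$$P_\emptyset=\tilde f,\qquad P_{\{j\}}=\dot\nu_j-\nu_j\tilde f',\qquad P_{\{j,l\}}=\nu_j\nu_l\tilde f'',$$

where $\nu_j$ is the covariance between the target noise and $Z_j$, and $\dot\nu_j$ is its derivative in the target time.

### 4.2 Exogeneity and relevance

**Proposition 1.** *Under (A), for each $g$ of degree at most two there are polynomials $P_I^g$ such that $\mathbb E\,\varepsilon^g_S(i)=O(\Delta^k)$ for every $S$. Their coefficients converge as $\Delta\to0$, and*

$$P^g_\emptyset=G_{-R}\,L\,G_R\,g. \tag{3}$$

Write $Z_j^X=\int\psi_j(s)\cdot X_s\,ds$ for the noise-free instruments.

**Definition 2.** The windows are *relevant at degree $q$* if the equations

$$\sum_{I\subset S}\mathbb E\big[P_I(X_0)Z^X_{S\setminus I}\big]=0\quad\text{for all }S,\qquad\deg P_I\le q-|I|, \tag{4}$$

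have only the zero solution.

**Proposition 2.** *Let $X$ be admissible and not split. For every $q$ there is an $r_0$ such that, for $r\ge r_0$, the $r$-tuples of windows relevant at degree $q$ form an open dense set in the supremum norm.*

*Moreover, let $\psi_j=\sum_l\gamma_{jl}e_l$, where the $\gamma_{jl}$ are independent standard normal variables. Suppose that the windows $e_l$ have dense span and are scaled so that the series converges in $C^\infty$. Then $\psi_1,\dots,\psi_r$ are almost surely relevant for $r\geq r_0$.*

This is the central result. Gaussian noise can tie the target to at most $q$ factors of a product instrument at once. The proof constructs groups of more than $q$ windows whose product carries information about the state, while every nonempty proper subproduct asymptotically carries none. Nonlinearity of the drift is what makes such groups exist.

## 5. The algorithm

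By (3), the responses $g=y_i$ and $g=y_iy_j$ give

$$P^{y_i}_\emptyset=\tilde f_i,\qquad P_\emptyset^{y_iy_j}-y_i\tilde f_j-y_j\tilde f_i=a_{ij}-\big(J_{\tilde f}R+RJ_{\tilde f}^\top\big)_{ij}, \tag{5}$$

where $\tilde f=G_{-R}f$. The second equation is linear in $R$. It need not determine $R$, but it always determines as much of $R$ as the debiasing uses.

**Algorithm 1.**

1. Average (2) over $i$. Solve the resulting linear system, with one row for each $S$, by least squares. Do this for $g=y_i$ and $g=y_iy_j$, which share one design matrix.
2. Insert the estimates into the second equation of (5) and match its nonconstant coefficients. Solve for a symmetric $\widehat R$ by the pseudoinverse, discarding singular values below $T^{-1/4}$.
3. Return $\widehat f_i=G_{\widehat R}\widehat P^{\,y_i}_\emptyset$.

**Theorem 2.** *Assume (A), suppose that $X$ does not split, and use windows relevant at degree $n+1$. If $T\to\infty$ and $T\Delta^{2k}\to0$, then the coefficient vector of $\widehat f$ satisfies*

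$$\sqrt T\,(\widehat f-f)\xrightarrow{d}\mathcal N(0,\mathbf G)$$

*for a finite covariance matrix $\mathbf G$.*

*The same holds if the windows are drawn as in Proposition 2 and $r$ is the smallest integer for which the least singular value of the sample design exceeds $T^{-1/4}+\Delta^{1/4}$.*

The second version needs no prior knowledge of which windows are relevant. Since $k$ is arbitrary, any sampling step that decreases as a power of $T$ is allowed.

## 6. Example systems

A split requires a direction along which $f$ has constant derivative. It also requires a nonzero linear image of the state that obeys a closed linear SDE. Both requirements can be checked from the equations.

**Double-well, Lorenz-63 and Lorenz-96 ($d\geq4$).** None has a direction of constant derivative. For Lorenz-63, for instance, the derivatives of $xz$ and $xy$ along $v$ are both constant only if $v=0$. These systems do not split, and $V(f)=\{0\}$.

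**FitzHugh–Nagumo.** Only the recovery equation is linear, and it depends on the voltage, so there is no split. The only direction of constant derivative is the recovery direction, which $J_f$ does not preserve. Hence $V(f)=\{0\}$.

With nondegenerate additive forcing, all four systems are dissipative and geometrically ergodic [17]. Their drift, diffusion and noise covariance are therefore identified under every Gaussian noise, and Theorem 2 applies to them.

**A double well driven by an OU process.** Consider

$$dX^1=\big(X^1-(X^1)^3+X^2\big)dt+dW^1,\qquad dX^2=-X^2dt+dW^2,$$

where $W^1,W^2$ are standard Brownian motions with correlation $\rho\in(-1,1)$. Up to rescaling and translation, the displayed coordinates are the only candidates for a split. By (10) below, independence requires $\rho=-\frac12$. At that value, the Fokker–Planck equation confirms that the stationary law is a product.

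The drift is thus identified for every $\rho\neq-\frac12$, although $X^2$ is Gaussian. At $\rho=-\frac12$ the coupling coefficient cannot be recovered. There the total forcing of $X^1$ is itself a Brownian motion, as in the Brownian version of Burke's theorem [18].

## 7. Discussion

A separation of time scales is not needed to distinguish nonlinear dynamics from Gaussian measurement noise. The gap can be replaced by products of windows, and the estimator still requires only linear algebra.

These results concern identification and rate. We have no useful bound on $r_0$, the regression has $2^r$ rows, and $\mathbf G$ may be large for nearly linear systems. We make no claim of efficiency and report no numerical experiments. The proofs do not cover state-dependent or degenerate diffusion, nonpolynomial drift, non-Gaussian noise, or a fixed sampling step.

## Appendix A. Proofs

### A.1 The effect of Gaussian noise

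Let $u_1,\dots,u_r$ be commuting symbols with $u_j^2=0$, and put $u_S=\prod_{j\in S}u_j$. Then $e^{u\cdot Z}=\sum_Su_SZ_S$. A family $(P_I)$ is a polynomial $P(x,u)=\sum_Iu_IP_I(x)$ of total degree at most $q$. Relevance means that

$$\mathcal QP=\mathbb E\big[P(X_0,u)e^{u\cdot Z^X}\big]$$

is injective. We write $\mathcal Q_\Delta$ when $Z^X$ is computed by grid sums. Moment bounds on the increments of $X$ give $\mathcal Q_\Delta=\mathcal Q+O(\Delta^{1/2})$.

Suppose that processes $Y$ and $X$ have the same cumulants except at order two. Let $Z$ and $Z^X$ be the same linear functionals of $Y$ and $X$. The formal cumulant generating functions then differ by a quadratic form. Expanding the case $g(y)=e^{\lambda\cdot y}$ in $\lambda$ gives, for every polynomial $g$,

$$\mathbb E\big[g(Y_t)e^{u\cdot Z}\big]=c(u)\,\mathbb E\big[(G_Rg)(X_t+\nu_t)e^{u\cdot Z^X}\big]. \tag{6}$$

Here $R=\operatorname{Cov}Y_t-\operatorname{Cov}X_t$ and $\nu_t=\operatorname{Cov}(Y_t,u\cdot Z)-\operatorname{Cov}(X_t,u\cdot Z^X)$. The factor $c(u)$ is independent of $t$ and has constant term one, so it is invertible. The quadratic form need not be positive. Two-time versions of (6) appear in [8].

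The map $\mathcal TP=(G_RP)(x+\nu_0,u)$ is a bijection of the polynomials of total degree at most $q$. By (6), the expected design of (2) is

$$P\longmapsto c(u)\,\mathcal Q_\Delta\mathcal TP. \tag{7}$$

Noise therefore does not change its rank.

**Proof of Proposition 1.** At grid times, $\nu_t$ equals

$$\nu(t)=\sum_ju_j\,\Delta\sum_lC(l\Delta)\psi_j(t-l\Delta).$$

This function is smooth. Each of its derivatives is bounded uniformly in $\Delta$ and converges as $\Delta\to0$.

For $t\geq0$, put $\Phi(t)=\mathbb E[(G_Rg)(X_t+\nu(t))e^{u\cdot Z^X}]$. Since $Z^X$ depends only on the past of time zero, Dynkin's formula shows that the derivatives of $\Phi$ on $[0,1]$ are bounded uniformly in $\Delta$. It also gives $\Phi'(0)=\mathcal Q_\Delta p$, where

$$p(x,u)=\big(L+\dot\nu(0)\cdot\nabla\big)\big[(G_Rg)(x+\nu(0))\big]$$

has total degree at most $n+1$. By stationarity and (6),

$$\sum_Su_S\,\mathbb E\,\mathsf b_S^g=c(u)\Delta^{-1}\sum_lc_l\Phi(l\Delta)=c(u)\mathcal Q_\Delta p+O(\Delta^k).$$

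Take $P^g=\mathcal T^{-1}p$ and use (7). Setting $u=0$ gives (3). ∎

### A.2 Relevance of the product instruments

We regard polynomials as multiplication operators and write $\operatorname{ad}L=[L,\cdot]$. Let $\mathcal H$ be the space of operators $\xi=v\cdot\nabla+h$, with $v$ constant and $h$ affine. For such operators,

$$[L,\xi]=\big(a\nabla h-J_f(x)v\big)\cdot\nabla+Lh. \tag{8}$$

**Lemma 1.** *If a subspace $\mathcal Z\subset\mathcal H$ is invariant under $\operatorname{ad}L$ and contains an element with nonconstant $h$, then $X$ splits.*

*Proof.* By (8), the functions $h$ occurring in $\mathcal Z$ form an $L$-invariant space. A basis modulo constants, evaluated at $X$, solves a linear SDE with nondegenerate noise and has a stationary covariance. By the Lyapunov equation, the drift matrix of this SDE is stable. Hence the stable subspace $\mathcal Z_-$ of $\operatorname{ad}L$ in $\mathcal Z$ is nonzero.

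For $\xi=v\cdot\nabla+h\in\mathcal Z_-$, write $e^{t\operatorname{ad}L}\xi=v_t\cdot\nabla+h_t$ and $\ell_t=\nabla h_t$. All coefficients decay exponentially. By (8),

$$\dot v_t=a\ell_t-J_f(x)v_t\quad\text{for all }x,\qquad \dot h_t=Lh_t .$$

In particular, $J_f(x)v_t$ does not depend on $x$. For $s\le0$, the process $X_s+v_{-s}$ therefore solves (1) with the extra drift $-a\ell_{-s}$. Moreover, $d[h_{-s}(X_s)]=\ell_{-s}\cdot\sigma\,dW_s$.

Girsanov's theorem removes the extra drift on $[-t,0]$, using the density

$$\exp\Big(h(X_0)-h_t(X_{-t})-\tfrac12\int_0^t\ell_s^\top a\ell_s\,ds\Big).$$

These densities are bounded in $L^2$ and converge in probability as $t\to\infty$. The initial law of the shifted process is $\pi$ translated by $v_t$, and it tends to $\pi$ in total variation. Passing to the limit gives

$$\pi(x+v)=\pi(x)\exp\Big(h(x)-\tfrac12\int_0^\infty\ell_s^\top a\ell_s\,ds\Big).$$

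Replace $\xi$ by $\epsilon\xi$ and differentiate at $\epsilon=0$. This yields $\partial_v\log\pi=h$.

Thus $v$ determines $\xi$, and the vectors $v$ form a nonzero subspace $E$. The Hessian of $\log\pi$ restricted to $E$ is constant. It is negative definite because $\pi$ is integrable. We may therefore take as coordinates $x_2$ the functions $h$ belonging to a basis of $E$, and as coordinates $x_1$ a basis of the linear forms vanishing on $E$.

The gradient of $\log\pi$ in $x_2$ depends only on $x_2$, so $\pi$ is a product. Invariance of $\mathcal Z_-$ gives $Lx_2=Bx_2$. Finally, $f$ has constant derivative along $E$. ∎

Let $\mathcal X$ be the span of the operators $(\operatorname{ad}L)^j(\ell\cdot x)$, for $j\ge0$ and $\ell\in\mathbb R^d$. Let $\mathfrak x_j$ be the span of the iterated Lie brackets of at least $j$ elements of $\mathcal X$.

**Lemma 2.** *If $X$ does not split, then for every $m\geq1$ the unital associative algebra $\mathcal S$ generated by $\mathfrak x_m$ contains $\partial_1,\dots,\partial_d$.*

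*Proof.* A linear change of variables makes $a=I$. Put $\mathfrak g_j=\mathfrak x_j+\mathcal S$ and $\mathfrak g=\mathfrak g_1$. Then

$$[\mathfrak g_j,\mathfrak g_l]\subset\mathfrak g_{j+l},\qquad[L,\mathfrak g_j]\subset\mathfrak g_j,\qquad\mathfrak g_j=\mathcal S\quad(j\geq m).$$

In particular, $[\mathfrak g,\mathcal S]\subset\mathcal S$. Define

$$D_v=[L,v\cdot x]=\partial_v+v\cdot f,\qquad \omega(v,w)=[D_v,D_w]=\partial_v(w\cdot f)-\partial_w(v\cdot f).$$

Write $D_j=D_{e_j}$ and $U=\frac12(|f|^2+\operatorname{div}f)$. Since $L=\frac12\sum_jD_j^2-U$,

$$H_w:=[L,D_w]=\sum_j\omega(e_j,w)D_j+\tfrac12\sum_j\partial_j\omega(e_j,w)+\partial_wU. \tag{9}$$

The operators $D_v$, $\omega(v,w)$ and $H_w$ all belong to $\mathfrak g$.

We use the following fact twice.

**(F)** Let $\mathcal M$ be a linear space of polynomials closed under differentiation, and let $\Lambda$ be the set of linear forms in $\mathcal M$. If $\mathbb R[\Lambda]\subset\mathcal M$, then $\mathcal M=\mathbb R[\Lambda]$.

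To see this, use induction on the degree of $p\in\mathcal M$. All first derivatives of $p$ lie in $\mathbb R[\Lambda]$. If $v$ is annihilated by $\Lambda$, then $\partial_vp$ has zero gradient and is constant. So $p$ differs from an element of $\mathbb R[\Lambda]$ by a linear form. That form lies in $\mathcal M$, hence in $\Lambda$.

*Step 1: the polynomials in $\mathcal S$.* They form an algebra, which is closed under differentiation because $[D_v,p]=\partial_vp$. By (F), there are orthogonal coordinates $(x_1,x_2)$ in which this algebra is $\mathbb R[x_1]$. Let $E_1,E_2$ be the corresponding coordinate subspaces. For $v\in E_1$ we have $D_v\in\mathcal S$.

*Step 2: every polynomial $p\in\mathfrak g$ has constant gradient in $x_2$.* Put $p_0=p$ and

$$p_{j+1}=[[L,p_j],p_j]=|\nabla p_j|^2\in\mathfrak g_{2^{j+1}}.$$

Leading terms cannot cancel in a sum of squares. If $p$ had degree at least two in $x_2$, so would every $p_j$. But $p_j\in\mathcal S$ for large $j$, which contradicts Step 1. Thus $p$ has degree at most one in $x_2$. For $v\in E_1$, we also have $\partial_vp=[D_v,p]\in\mathbb R[x_1]$. The claim follows.

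*Step 3: $\omega$ does not depend on $x_2$.* If $v$ or $w$ lies in $E_1$, then $\omega(v,w)\in\mathcal S$ and there is nothing to prove. For $v,w\in E_2$, Step 2 defines linear maps $M_w:E_2\to E_2$ by $M_wv=\nabla_{x_2}\omega(v,w)$. By (9),

$$[H_w,v\cdot x]=\omega(v,w)\equiv(M_wv)\cdot x\pmod{\mathcal S}.$$

Iterating shows that every product of $m$ maps $M_w$ vanishes, since $\mathcal S$ contains no nonzero linear form in $x_2$.

Suppose that some $M_w$ is nonzero. A longest nonzero product then yields a vector $z=M_{w_0}v_0\ne0$ that is killed by every $M_w$. The identity

$$\partial_z\omega(v,w)+\partial_v\omega(w,z)+\partial_w\omega(z,v)=0$$

gives $z\cdot M_wv=0$ for all $v,w\in E_2$. Taking $(v,w)=(v_0,w_0)$ gives $z=0$, a contradiction.

*Step 4: $f=F(x_1)+Ax_2$ for a constant matrix $A$.* For $v\in E_2$ and any $w$, (9) and Step 3 give

$$[D_v,H_w]=\sum_j\omega(e_j,w)\,\omega(v,e_j)+\partial_v\partial_wU.$$

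The sum lies in $\mathcal S$, so $\partial_v\partial_wU\in\mathfrak g$. By Step 2, $\partial_w\partial_v^2U$ is constant for every $w$. Hence $\partial_v^2U$ is affine for every $v\in E_2$, and $U$ has degree at most three in $x_2$.

If $f$ had degree $j\ge2$ in $x_2$, then $U$ would have degree $2j\geq4$ in $x_2$. So $j\le1$, and $\partial_v^2U=|\partial_vf|^2$. This is affine only if $\partial_vf$ is constant.

*Step 5: the derivatives.* By Step 4, $\partial_v=D_v-v\cdot f\in\mathfrak g$. Therefore $\mathcal H\subset\mathfrak g$ and $[\mathcal H,\mathcal S]\subset\mathcal S$.

Identify differential operators having polynomial coefficients with polynomials in $2d$ variables, using symmetric (Weyl) ordering. Commutators with $\mathcal H$ become the constant-coefficient first derivatives. Applying (F) to the symbols of $\mathcal S$ shows that $\mathcal S$ is generated by $\mathcal W=\mathcal S\cap\mathcal H$.

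Let $\mathcal Z$ consist of the elements of $\mathcal H$ that commute with $\mathcal W$, and hence with $\mathcal S$. We claim that $\mathcal Z$ is invariant under $\operatorname{ad}L$. Take $\xi=v\cdot\nabla+h\in\mathcal Z$ and put $\ell=\nabla h$. By the Jacobi identity, $[L,\xi]$ commutes with $\mathcal S$, so it suffices to show that $[L,\xi]\in\mathcal H$.

Since $\xi$ commutes with $x_1$, we have $v\in E_2$. By (8), $[L,\xi]$ is then an element of $\mathcal H$ plus $\ell\cdot F(x_1)$. For $w\in E_1$, the operator

$$\partial_w+w\cdot Ax_2=D_w-w\cdot F$$

lies in $\mathcal W$. Its commutator with $[L,\xi]$ vanishes, so $\partial_w(\ell\cdot F)$ is constant. Thus $\ell\cdot F$ is affine, which proves the claim.

Since $X$ does not split, Lemma 1 shows that every element of $\mathcal Z$ has constant $h$. Each $\partial_j$ therefore commutes with $\mathcal Z$. The commutator is a nondegenerate skew form on $\mathcal H$ modulo constants, and $\mathcal Z$ is the orthogonal complement of $\mathcal W$ for this form. Taking complements again gives $\partial_j\in\mathcal W$. ∎

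A *word* is an ordered product $\mathsf w=\prod_{i=1}^N(1+u_{j_i}A_i)$ with $A_i\in\mathcal X$. The indices $j_i$ may repeat.

**Lemma 3.** *For every word $\mathsf w$ there are windows $\psi_j^\epsilon$ such that, for every polynomial $g$,*

$$\mathbb E\big[g(X_0)e^{u\cdot Z^X}\big]\longrightarrow\pi(\mathsf wg)\qquad(\epsilon\to0).$$

*Proof.* Write $A_i=\sum_p(\operatorname{ad}L)^p(\ell_{ip}\cdot x)$. Choose smooth bumps $\varphi_1,\dots,\varphi_N$ of integral one, with disjoint supports arranged from left to right in $(-1,0)$. Set

$$\chi_i(s)=\sum_p\ell_{ip}(-\partial_s)^p\big[\epsilon^{-1}\varphi_i(s/\epsilon)\big],\qquad\psi_j^\epsilon=\sum_{i:\,j_i=j}\chi_i .$$

With $\zeta_i=\int\chi_i(s)\cdot X_s\,ds$, the relations $u_j^2=0$ give $e^{u\cdot Z^X}=\prod_i(1+u_{j_i}\zeta_i)$.

Because all moments are finite, Dynkin's formula expands the conditional expectation of any polynomial to any order, with a remainder controlled in every $L^p$. Apply it successively, starting from the latest time, and use $\pi L=0$. For $-\epsilon\le s_1\le\dots\le s_b\le0$, this gives

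$$\mathbb E\Big[g(X_0)\prod_{i=1}^b\ell_i\cdot X_{s_i}\Big]=\pi\Big(\prod_{i=1}^be^{s_i\operatorname{ad}L}(\ell_i\cdot x)\;g\Big)+O(\epsilon^M).$$

The first term on the right is a formal series in the $s_i$, truncated below total degree $M$.

Integrate against the functions $\chi_i$. Their $L^1$ norms grow as fixed powers of $1/\epsilon$, so the remainder tends to zero when $M$ is large. Integration by parts in the polynomial term gives

$$\mathbb E\Big[g(X_0)\prod_{i\in J}\zeta_i\Big]\longrightarrow\pi\Big(\prod_{i\in J}A_i\;g\Big)$$

for every set $J$, with the operators in increasing order of $i$. Summing over $J$ proves the lemma. ∎

**Proof of Proposition 2.** Products and inverses of words are words, since $(1+u_jA)^{-1}=1-u_jA$. If $\alpha,\beta$ are nonconstant monomials in $u$, then

$$(1+\alpha A)(1+\beta A')(1-\alpha A)(1-\beta A')=1+\alpha\beta[A,A'].$$

By induction, any bracket $\Gamma$ of $p$ elements of $\mathcal X$ gives a word $1+u_{\mathsf B}\Gamma$, where $\mathsf B$ is any prescribed set of $p$ indices. We call $\mathsf B$ a *block*.

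Apply Lemma 2 with $m=q+1$. Each $\partial^\alpha$ with $|\alpha|\le q$ is a linear combination of products of brackets, each bracket having length greater than $q$. A polynomial $g$ of degree at most $q$ vanishes if $\pi(\partial^\alpha g)=0$ for all these $\alpha$. Hence there is a finite list of such products $\Pi$, possibly including the empty product, for which

$$\pi(\Pi g)=0\ \text{ for every $\Pi$ in the list}\quad\Longrightarrow\quad g=0 .$$

Form a word $\mathsf w$ by writing one factor $1+u_{\mathsf B}\Gamma$ for each bracket of each product, in order. Repeat the whole list $q+1$ times, using a fresh block for every factor. The coefficient of $u_J$ in $\mathsf w$ is zero unless $J$ is a union of blocks.

We show that $P\mapsto\pi(\mathsf wP)$ is injective. Fix $I_0$ with $|I_0|\le q$. Some copy of the list has no index in $I_0$. For a product $\Pi$ in that copy, let $J$ be the union of its blocks, and put $S=I_0\cup J$.

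A term $P_I$ contributes to the coefficient of $u_S$ only if $I\subset S$ and $S\setminus I$ is a union of blocks. The set $I_0$ is too small to contain a block, so $S\setminus I\subset J$. Then $I\setminus I_0$ is a union of blocks, and it must be empty because $|I|\le q$. The coefficient of $u_S$ is therefore exactly $\pi(\Pi P_{I_0})$. If all these coefficients vanish, then $P_{I_0}=0$.

Injectivity is an open condition on a finite matrix. By Lemma 3, the windows $\psi_j^\epsilon$ are relevant for small $\epsilon$. Let $r_0$ be their number.

Injectivity survives the addition of any further instruments with finite moments. Indeed, let $J$ range over sets of new indices, in order of size. Suppose that the unknowns whose new indices form a proper subset of $J$ vanish. Then the equations (4) indexed by $S\cup J$ reduce to the original system for the unknowns $P_{I\cup J}$, so these vanish too.

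For $r\ge r_0$, the sum of the squared maximal minors of $\mathcal Q$ is thus a nonzero continuous polynomial in the windows. The set where it is nonzero is open and dense.

Finally, the highest homogeneous part of this polynomial is nonzero at some tuple of finite combinations of the $e_l$. Condition on the coefficients $\gamma_{jl}$ of all other $e_l$. What remains is a nonzero polynomial in finitely many independent Gaussian variables, which is almost surely nonzero. ∎

### A.3 Identification

**Proof of Theorem 1(a).** The processes $X$ and $\bar X$ have the same cumulants except at order two. Put

$$\Theta(s)=\operatorname{Cov}(\bar X_s,\bar X_0)-\operatorname{Cov}(X_s,X_0),\qquad s\ge0.$$

Choose $q\geq\max(1,\deg f,\deg\bar f)$ and windows relevant for $X$ at degree $q$. Add the instrument $\ell\cdot X_{-s}$, which preserves injectivity as shown above.

Apply (6) with $\bar X$ in place of $Y$, so that $R=\Theta(0)$. First take $g(x)=x$ and differentiate from the right at $t=0$. Then take $g=\bar f$ and $t=0$. By Dynkin's formula the two left sides agree, so

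$$\mathcal Q\big[(G_{\Theta(0)}\bar f)(x+\nu_0)-f(x)-\dot\nu_0\big]=0 .$$

The polynomial in brackets therefore vanishes. Its $u$-free term and the coefficient of the added instrument give

$$G_{\Theta(0)}\bar f=f,\qquad J_f(x)\Theta(s)=\dot\Theta(s)\quad\text{for all }x\text{ and all }s\geq0 .$$

The span of the ranges of the matrices $\Theta(s)$ is consequently contained in $V(f)$. Since $\Theta(0)$ is symmetric and $f$ is affine along $V(f)$, we have $\Theta(0):\nabla^2f=0$. Hence $\bar f=G_{-\Theta(0)}f=f$. ∎

**Proof of Theorem 1(c).** If $V(f)=\{0\}$, the preceding proof gives $\Theta\equiv0$. The two latent covariances agree, and hence so do the noise covariances. The diffusion matrices agree because $a=\lim_{t\downarrow0}t^{-1}\operatorname{Cov}(X_t-X_0)$.

Otherwise, let $A$ be the restriction of $J_f$ to $V(f)$. For $v\in V(f)$, the process $X_t+e^{At}v$ solves the SDE. By Doob's ergodic theorem its law converges to $\pi$, so $e^{At}v\to0$. Thus $A$ is stable.

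Let $\xi$ be an independent, nondegenerate, stationary OU process on $V(f)$ with drift matrix $A$. Then $X+\xi$ is admissible, with drift $f$ and a different diffusion matrix. It can be read either as $X$ with noise $\xi$ or as a noise-free process. ∎

**Proof of Theorem 1(b).** Use the coordinates of Definition 1. The process $X^2$ is a centered stationary OU process; let $\Sigma$ be its covariance. Stationarity of $\mathbb E[X^2_t(X^1_t)^\top]$ and independence give

$$\Sigma K^\top+a_{21}=0. \tag{10}$$

If $K=0$, then $a_{21}=0$ and the processes $X^1,X^2$ are independent. Let $\xi$ be an independent stationary OU process with drift matrix $2B$. The identity

$$(X^1,X^2)+(0,\xi)=(X^1,\xi)+(0,X^2)$$

gives the required pair of models.

Suppose that $K\ne0$. For $t\ge0$, put

$$\widetilde W_t=X_t^1-X_0^1-\int_0^tF(X_s^1)\,ds .$$

Then $d\widetilde W=KX^2dt+(\sigma\,dW)^1$. The pair $(\widetilde W,X^2)$ is Gaussian and independent of $X^1_0$. By (10),

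$$\operatorname{Cov}(d\widetilde W_s,X_t^2)=\begin{cases}(K\Sigma+a_{12})e^{B^\top(t-s)}\,ds=0,&s<t,\\ Ke^{B(s-t)}\Sigma\,ds,&s>t.\end{cases}$$

The first line implies that $\widetilde W$ is a Brownian motion with covariance $a_{11}$.

Let $\xi$ be an independent copy of $X^2$. Consider the model in which $K$ is replaced by $K/2$ and $a_{22}$ by $2a_{22}$, started from the product of the law of $X^1_0$ and $\mathcal N(0,2\Sigma)$. It also satisfies (10). By the same formulas, its Gaussian pair has the law of $(\widetilde W,X^2+\xi)$.

In both models, $X^1$ is the same function of $X_0^1$ and $\widetilde W$. Hence $X+(0,\xi)$ is an admissible diffusion with drift $(F(x_1)+\frac12Kx_2,\,Bx_2)\ne f$. ∎

### A.4 Consistency and asymptotic normality

**Proof of Theorem 2.** *Sample moments.* Every summand in the averaged system (2) is a polynomial of bounded degree in observations from a time interval of bounded length. The sum of the absolute values of its coefficients is bounded uniformly in $\Delta$. For the response, this holds because the difference acts on a product of smooth windows.

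Exponential mixing and finiteness of all moments imply that each joint cumulant of $X$ decays exponentially in the diameter of its time arguments. The noise contributes only at order two, where it is bounded by $\varrho$.

The Leonov–Shiryaev formula [19] expresses a joint cumulant of products as a sum, over connected partitions, of products of cumulants. A joint cumulant of $p$ summands is therefore bounded by a finite sum over spanning trees on their $p$ time indices. Each edge contributes a bounded, nonincreasing, integrable function of the time separation. Summing over the indices shows that the $p$th cumulants of the sample means are $O(T^{1-p})$.

The covariances of the sample means, multiplied by $T$, converge by dominated convergence. They are Riemann sums of almost everywhere continuous functions, with the integrable bound just obtained. By the method of cumulants, the centered sample means multiplied by $\sqrt T$ are jointly asymptotically normal.

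*The first solve.* By (7), the sample design $\widehat{\mathcal Q}$ converges in probability to an injective matrix. With probability tending to one,

$$\widehat P^g-P^g=\widehat{\mathcal Q}^{+}\,\overline{\varepsilon^g},$$

where the bar denotes the average over $i$. By Proposition 1, $\sqrt T\,\mathbb E\,\overline{\varepsilon^g}=O(\sqrt T\Delta^k)\to0$. The estimates $\widehat P^g_\emptyset$ are thus jointly asymptotically normal at rate $\sqrt T$, centered at (3).

*The second solve.* Equation (5) follows from (3) and the identity $G_{-R}(x_ip)=(x_i-(R\nabla)_i)G_{-R}p$.

Let $R+H$ be any symmetric solution of the nonconstant part of (5). Then $J_{\tilde f}H+HJ_{\tilde f}^\top$ is constant in $y$. At each $y$, the trilinear form

$$\tau(\ell_1,\ell_2,\ell_3)=\ell_3\cdot\nabla^2\tilde f(y)[H\ell_1,H\ell_2]$$

is therefore skew in its last two arguments. It is also symmetric in its first two, so it vanishes. It follows that $H:\nabla^2\tilde f=0$, and hence

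$$G_{R+H}\tilde f=G_R\tilde f=f .$$

Every solution thus gives the true drift.

The matrix in step 2 of the algorithm is estimated with error $O_p(T^{-1/2})$. With probability tending to one, the threshold $T^{-1/4}$ selects its true rank. Near a matrix of that rank, the pseudoinverse truncated to that rank is smooth. So $\widehat f$ is a smooth function of the estimates $\widehat P_\emptyset^g$, and this function equals $f$ at their true values. The delta method gives the normal limit.

*Selection of $r$.* Condition on the random windows. By Proposition 2, there is almost surely a smallest $r$ for which they are relevant. By (7), the least singular value of the sample design has a positive limit for that $r$. For each of the finitely many smaller values of $r$, it is $O_p(T^{-1/2}+\Delta^{1/2})$. The rule therefore selects the smallest relevant $r$ with probability tending to one. ∎
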